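# Private SVM Learning in a Large Function Space: A Short Proof by Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett, Huang and Taft (2009) showed that an SVM with a translation-invariant kernel can be released with differential privacy and with small pointwise error. Their mechanism trains on random Fourier features and adds Laplace noise to the weights. We give a short, self-contained proof of this theorem with the original constants. The main step, stability of the SVM under a change of kernel, reduces to one line: the dual coefficient of an example is monotone in the prediction at that example, whichever kernel made the prediction. The same fact gives privacy, and non-differentiable losses need no separate treatment. We prove the required uniform approximation of the kernel by an elementary volume estimate. This estimate also repairs the original proof of the upper bound on optimal differential privacy. We close with brief proofs of the accompanying lower bounds.

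## 1. Introduction

A kernel SVM describes its classifier by listing training points, so publishing it in the usual form discloses data. The mechanism PrivateSVM of Rubinstein et al. (2009), henceforth RBHT, avoids this by learning in a random finite-dimensional feature space and publishing a noisy weight vector. Their main theorem (Corollary 9 and Theorem 14) says that this response is differentially private and, with high probability, uniformly close to the exact SVM. All references to their numbering and proofs are to the 2009 arXiv version.

The substance of the theorem is that the SVM changes little when its kernel is approximated. RBHT prove this by transporting each of two minimizers into the other's function space, comparing four regularized risks, and converting the resulting risk gap to a distance by a quadratic growth bound. An appendix extends the argument to non-differentiable losses. Privacy has a separate proof through an auxiliary risk function, with its own appendix. Uniform approximation of the kernel is quoted from Rahimi and Recht (2008).

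Our proof never evaluates a risk. It uses the scalar inequality (2.3), which mentions neither a kernel nor a norm and so can compare SVMs in different spaces directly. Summed over the examples, it gives both privacy and kernel stability, in one displayed line each. These two lines replace RBHT's Lemmas 6, 11, 12, 21 and 22. They also need the dual bound $\Lambda$ only for the exact SVM, which is what the theorem assumes, whereas RBHT's Lemma 12 requires it of both SVMs. The outside results we use are the optimality conditions of convex programming, Hoeffding's lemma and Hölder's inequality.

Section 2 fixes notation and states the monotonicity inequality. Section 3 treats finite feature maps, and Section 4 completes the proof of the main theorem (Theorem 9). Sections 5 and 6 are not needed for that proof. They recover RBHT's upper and lower bounds on optimal differential privacy.

### 1.1. Related Work

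*1.1.1. Stability to the Data.* Stability of regularized risk minimization under a change of one example is due to Bousquet and Elisseeff (2002). Monotonicity of the loss derivative is a standard tool for this purpose (Schölkopf and Smola, 2001, Theorem 12.4), and RBHT use it in their sensitivity bound. Chaudhuri et al. (2011) obtain the constant of our Lemma 3 by a similar argument for differentiable losses. The passage from sensitivity to privacy is that of Dwork et al. (2006). Section 3 is thus a compressed account of known arguments.

*1.1.2. Stability to the Kernel.* For the hinge loss, Cortes et al. (2010) bound the effect of kernel approximation through square roots of Gram matrices. Sutherland and Schneider (2015) adapt this to random features. Their bound involves the fourth root of the kernel error and grows with the sample size, so it does not give RBHT's theorem. Hsieh et al. (2014) compare dual objective values, and their bound on the solutions depends on the least eigenvalue of the Gram matrix.

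The closest later result is that of Köhler and Christmann (2022), who treat convex Lipschitz losses under general distributions. In our setting their bound is $CL(\eta+2\sqrt\eta)$ for kernel error $\eta$. The form of our Lemma 6 is therefore known, and our contribution is its proof. The auxiliary function $h$ in that proof is one of RBHT's two. Comparing perturbed problems through their optimality conditions is a classical idea in optimization (*e.g.*, Daniel, 1973).

*1.1.3. Random Features.* Rahimi and Recht (2008) combine a Lipschitz bound, Hoeffding's inequality and a net. We keep the first two ingredients and replace the net by a volume comparison, itself a familiar device. Sutherland and Schneider (2015) state the bound in the form needed here under the side condition $\eta\le\sigma_p\operatorname{diam}(\mathcal M)$. RBHT's theorem has no such condition. We avoid it by retaining a variance factor in the pointwise tail bound.

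## 2. Background & Definitions

A database $D$ consists of $n>1$ examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$. Two databases are *neighbors* if they differ in one example. We write $\|f\|_{\mathcal M}$ for the supremum of $|f|$ over $\mathcal M\subseteq\mathbb R^d$, or over $\mathcal M\times\mathcal M$ if $f$ is bivariate. Unmarked norms are Euclidean or Hilbert norms, and logarithms are natural.

**Definition 1.** A mechanism $M$ is *$\beta$-differentially private* if $\Pr(M(D)\in S)\le e^\beta\Pr(M(D')\in S)$ for all neighbors $D,D'$ and measurable sets $S$.

**Definition 2.** A mechanism whose response describes a function $\hat f$ is *$(\epsilon,\delta)$-useful* on $\mathcal M$ if $\Pr(\|\hat f-f^\star\|_{\mathcal M}\le\epsilon)\ge1-\delta$ for every database with points in $\mathcal M$. Here $f^\star$ is the SVM trained on that database. The *optimal differential privacy* is the infimum of the $\beta$ attained by such mechanisms.

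### 2.1. Background on Support Vector Machines

Fix $C>0$ and a loss $\ell(y,\hat y)$ that is convex and $L$-Lipschitz in $\hat y$. Given a feature map $\phi$ with kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$, the SVM is $f=\langle w,\phi(\cdot)\rangle$, where $w$ minimizes

$$\frac12\|w\|^2+\frac Cn\sum_{i=1}^n\ell\big(y_i,\langle w,\phi(x_i)\rangle\big).$$

The minimizer lies in the span of the $\phi(x_i)$, so this is a finite-dimensional convex program. Its optimality conditions (Rockafellar, 1970, Theorems 23.8, 23.9 and 31.3) are

$$w=\sum_i a_i\phi(x_i),\qquad -a_i\in\frac Cn\,\partial\ell\big(y_i,f(x_i)\big).\tag{2.1}$$

Here $\partial$ is the subdifferential in the second argument, and $a_i=\alpha_iy_i$ for any optimal dual vector $\alpha$. We call $a$ the *coefficients* of $f$. Subgradients of $\ell$ lie in $[-L,L]$, so

$$|a_i|\le CL/n.\tag{2.2}$$

Subgradients of a convex function on $\mathbb R$ are nondecreasing. Hence if two SVMs $f,f'$ with coefficients $a,b$ have the same $i$th example, then

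$$(a_i-b_i)\big(f(x_i)-f'(x_i)\big)\le0.\tag{2.3}$$

This holds even when their other examples differ, and even when their kernels differ.

## 3. Mechanism for Finite Feature Maps

For $\phi:\mathbb R^d\to\mathbb R^F$, the mechanism PrivateSVM-Finite returns $w+\mu$. The coordinates of $\mu$ are independent Laplace variables with density $e^{-|u|/\lambda}/(2\lambda)$. We first apply (2.3) to a change of data.

**Lemma 3.** *If $\|\phi(x)\|\le\kappa$ for all $x$, then the SVM weights $w,w'$ on neighboring databases satisfy $\|w-w'\|\le2CL\kappa/n$.*

*Proof.* Suppose the last examples differ, and let $a,b$ be the coefficients. By (2.1),

$$\|w-w'\|^2=\sum_{i<n}(a_i-b_i)(f-f')(x_i)+\big\langle a_n\phi(x_n)-b_n\phi(x_n'),\,w-w'\big\rangle.$$

The sum is nonpositive by (2.3). The last term is at most $(2CL\kappa/n)\|w-w'\|$ by (2.2). □

**Theorem 4** (Privacy of PrivateSVM-Finite). *If $\|\phi(x)\|\le\kappa$ for all $x$ and $\lambda\ge2CL\kappa\sqrt F/(\beta n)$, then the mechanism is $\beta$-differentially private.*

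*Proof.* The log-ratio of the response densities on neighbors is at most $\|w-w'\|_1/\lambda\le\sqrt F\,\|w-w'\|/\lambda\le\beta$. □

**Theorem 5** (Utility of PrivateSVM-Finite). *If $\|\phi(x)\|_\infty\le\Phi$ on $\mathcal M$ and $0<\lambda\le\epsilon/\big(2\Phi(F\log2+\log\frac1\delta)\big)$, then the mechanism is $(\epsilon,\delta)$-useful on $\mathcal M$.*

*Proof.* Whatever the loss, the error is $|\langle\mu,\phi(x)\rangle|\le\Phi\|\mu\|_1$. Since $\mathbb Ee^{\|\mu\|_1/(2\lambda)}=2^F$, Markov's inequality gives $\Pr(\Phi\|\mu\|_1>\epsilon)\le2^Fe^{-\epsilon/(2\lambda\Phi)}\le\delta$. □

These are RBHT's Theorems 7 and 8, the first with half as much noise.

## 4. Mechanism for Translation-Invariant Kernels

As in RBHT, let $k(x,x')=g(x-x')$, where $g(x)=\mathbb E\cos\langle\rho,x\rangle$ and $\rho$ is drawn from a probability measure $p$, the Fourier transform of $g$. Put $\sigma_p^2=\mathbb E\|\rho\|^2$.

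> **Algorithm PrivateSVM** (RBHT), with parameters $\hat d\ge1$ and $\lambda>0$.
>
> 1. Draw $\rho_1,\dots,\rho_{\hat d}$ independently from $p$, and set $\hat\phi(x)=\hat d^{-1/2}\big(\cos\langle\rho_j,x\rangle,\ \sin\langle\rho_j,x\rangle\big)_{j\le\hat d}\in\mathbb R^{2\hat d}$.
> 2. Train the SVM $\tilde f=\langle\tilde w,\hat\phi(\cdot)\rangle$ on $D$.
> 3. Return the $\rho_j$ and $\tilde w+\mu$, where $\mu$ is independent Laplace noise as in Section 3.

The released classifier is $\hat f=\langle\tilde w+\mu,\hat\phi(\cdot)\rangle$. Note that $\|\hat\phi(x)\|=1$, and that the kernel of $\hat\phi$ is $\hat k(x,x')=\hat d^{-1}\sum_j\cos\langle\rho_j,x-x'\rangle$.

We now apply (2.3) to a change of kernel.

**Lemma 6.** *Let $\mathcal M$ contain the data, and let the coefficients $a$ of the exact SVM $f^\star$ satisfy $\|a\|_1\le\Lambda$. If $\|\hat k-k\|_{\mathcal M}\le\eta$, then*

$$\|\tilde f-f^\star\|_{\mathcal M}\le\Lambda\eta+\sqrt{2CL\Lambda\eta}.$$

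*Proof.* Let $v=\sum_ia_i\hat\phi(x_i)$ and $h=\langle v,\hat\phi(\cdot)\rangle$. Then $h-f^\star=\sum_ia_i(\hat k-k)(x_i,\cdot)$, so $\|h-f^\star\|_{\mathcal M}\le\Lambda\eta$. Let $b$ be the coefficients of $\tilde f$. Using (2.1), (2.3) and (2.2) in turn,

$$\|v-\tilde w\|^2=\sum_i(a_i-b_i)(h-\tilde f)(x_i)\le\sum_i(a_i-b_i)(h-f^\star)(x_i)\le2CL\cdot\Lambda\eta.$$

Finally $|h(x)-\tilde f(x)|\le\|v-\tilde w\|$ for every $x$, because $\|\hat\phi(x)\|=1$. □

It remains to bound $\|\hat k-k\|_{\mathcal M}$. We use the fact that a Lipschitz function which is large at one point is large on a set of appreciable volume.

**Lemma 7.** *Let $Z$ be a random function on a closed ball $B\subset\mathbb R^d$ with center $c$ and radius $R>0$, Lipschitz with a random constant $G$. Suppose $t,A,T>0$ satisfy*

$$\mathbb E(4RG/t)^2\le A\qquad\text{and}\qquad\Pr\big(|Z(x)|>t/2\big)\le Ae^{-T}\ \text{ for all }x\in B.$$

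*Then the event $E=\{|Z(c)|\le t/2,\ \|Z\|_B>t\}$ has probability at most $Ae^{-2T/(d+2)}$.*

*Proof.* Put $W=4RG/t$. Let $V$ be the fraction of the volume of $B$ on which $|Z|>t/2$, so that $\mathbb EV\le Ae^{-T}$.

On $E$, pick $x$ with $|Z(x)|>t$. Comparing with $Z(c)$ shows that $GR>t/2$, so $W>1$. The shrunken ball $x+(B-x)/W$ therefore lies in $B$. It also lies within distance $2R/W=t/(2G)$ of $x$, so $|Z|>t/2$ throughout it. Thus $W^dV\ge1$ on $E$, and by Hölder's inequality

$$\Pr(E)\le\mathbb E\big[(W^dV)^{\frac2{d+2}}\big]\le(\mathbb EW^2)^{\frac d{d+2}}(\mathbb EV)^{\frac2{d+2}}\le Ae^{-2T/(d+2)}.\qquad\square$$

For the rest of this section and the next, $\mathcal M$ is compact and $R=\operatorname{diam}(\mathcal M)$. In the utility statements we assume $0<\sigma_pR<\infty$. Nothing is lost: if $\sigma_pR=0$ then $\hat k=k$ on $\mathcal M$ almost surely, and if $\sigma_pR=\infty$ then no $\hat d$ satisfies the hypothesis of RBHT's theorem.

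**Lemma 8.** *For $0<\eta\le1$,*

$$\Pr\big(\|\hat k-k\|_{\mathcal M}>\eta\big)\le\frac{64\sigma_p^2R^2}{\eta^2}\exp\left(-\frac{\hat d\eta^2}{4(d+2)}\right).$$

*Proof.* Let $Z(x)=\hat d^{-1}\sum_j\cos\langle\rho_j,x\rangle-g(x)$ on the ball $B$ of radius $R$ about $0$. This ball contains $\mathcal M-\mathcal M$, and $Z(0)=0$. It suffices to check the hypotheses of Lemma 7 with $t=\eta$, $A=64\sigma_p^2R^2/\eta^2$ and $T=\hat d\eta^2/8$.

A Lipschitz constant for $Z$ is $G=\hat d^{-1}\sum_j\|\rho_j\|+\sigma_p$. It satisfies $\mathbb EG^2\le4\sigma_p^2$, which is the first hypothesis.

For the second, fix $x\in B$ and put $s=\eta/2$ and $X_j=\cos\langle\rho_j,x\rangle-g(x)$. The $X_j$ are independent and centered, with values in an interval of length 2. Hence $sX_j\le1$, and Hoeffding's lemma (Hoeffding, 1963) gives $\mathbb Ee^{sX_j}\le e^{s^2/2}$. Also $\mathbb EX_j^2\le\mathbb E(\cos\langle\rho_j,x\rangle-1)^2\le\sigma_p^2R^2$.

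When $Z(x)>s$, both $\sum_jX_j^2/(\hat ds^2)$ and $\exp(s\sum_jX_j-\hat ds^2)$ exceed 1. Taking the expectation of their product,

$$\Pr(Z(x)>s)\le\frac{e^{-\hat ds^2}}{s^2}\,\mathbb E\big[X_1^2e^{sX_1}\big]\big(\mathbb Ee^{sX_1}\big)^{\hat d-1}\le\frac{e\,\sigma_p^2R^2}{s^2}\,e^{-\hat ds^2/2}\le\frac A2e^{-T}.$$

The same bound holds for $-Z$. □

We can now prove the main theorem.

**Theorem 9** (Privacy and utility of PrivateSVM). *Let $\beta,\epsilon>0$ and $\delta\in(0,1)$.*

*(i) If $\lambda\ge2^{1.5}CL\sqrt{\hat d}/(\beta n)$, then PrivateSVM is $\beta$-differentially private.*

*(ii) Let $\mathcal M$ contain the data, and let the dual variables of the exact SVM have $L_1$-norm at most $\Lambda$. Put $H=\Lambda+2\sqrt{(CL+\Lambda/2)\Lambda}$, and take any $0<\theta\le\min\{1,\epsilon^4/(2H)^4\}$. If*

$$\hat d\ge\frac{4(d+2)}\theta\log\frac{2^9\sigma_p^2R^2}{\delta\theta}\qquad\text{and}\qquad\lambda\le\min\left\{\frac\epsilon{(2^4\log2)\sqrt{\hat d}},\ \frac{\epsilon\sqrt{\hat d}}{8\log\frac2\delta}\right\},$$

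*then $\Pr(\|\hat f-f^\star\|_{\mathcal M}\le\epsilon)\ge1-\delta$.*

*Proof.* The $\rho_j$ do not depend on the data. Conditionally on them, the mechanism is PrivateSVM-Finite with $F=2\hat d$, $\kappa=1$ and $\Phi=\hat d^{-1/2}$. Theorem 4 gives (i).

For (ii), let $\eta=\sqrt\theta\le1$. By Lemma 8 and the condition on $\hat d$, we have $\|\hat k-k\|_{\mathcal M}\le\eta$ except with probability $\delta/8$. In that case Lemma 6 gives

$$\|\tilde f-f^\star\|_{\mathcal M}\le\big(\Lambda+\sqrt{2CL\Lambda}\big)\sqrt\eta\le H\sqrt\eta\le\epsilon/2.\tag{4.1}$$

The conditions on $\lambda$ say that $\epsilon\sqrt{\hat d}/(8\lambda)$ is at least $2\hat d\log2$ and at least $\log\frac2\delta$. Adding these inequalities gives the hypothesis of Theorem 5 for $(\epsilon/2,\delta/2)$. So $\|\hat f-\tilde f\|_{\mathcal M}\le\epsilon/2$ except with probability $\delta/2$. The triangle inequality and a union bound complete the proof. □

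Part (i) is RBHT's Corollary 9, with $2^{1.5}$ in place of $2^{2.5}$. Part (ii), at the largest permitted $\theta$, is their Theorem 14. By (2.2), the choice $\Lambda=CL$ is valid for every database.

## 5. Hinge Loss and the Upper Bound on Optimal Differential Privacy

For the hinge loss $(1-y\hat y)_+$ we take $L=1$ and $\Lambda=C$, so that $H=(1+\sqrt6)C\le4C$. Theorem 9 with $\theta=\min\{1,\epsilon^4/(2^{12}C^4)\}$ then gives RBHT's Corollary 15.

Their Theorem 16 bounds the optimal differential privacy by $\epsilon^{-3}n^{-1}$ times logarithmic factors. Its proof reads the expression $\log_e2\sqrt{\hat d}$ in the noise condition as $\log(2\sqrt{\hat d})$. However, their Lemma 10 establishes the condition with $(\log2)\sqrt{\hat d}$, and this yields only $\epsilon^{-5}n^{-1}$. A second use of Lemma 7 shows that the stated bound is nevertheless true.

**Theorem 10.** *Fix $C$, $d$, $k$ and $\mathcal M$. For $\epsilon\le1/2$, the optimal differential privacy of the hinge-loss SVM is*

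$$O\left(\frac1{\epsilon^3n}\log^{3/2}\frac1{\epsilon\delta}\right).$$

*Proof.* With $\theta$ as above, take the least $\hat d$ allowed by Theorem 9(ii). Then $\hat d=O(\epsilon^{-4}\log\frac1{\epsilon\delta})$, and (4.1) holds except with probability $\delta/8$. Set

$$A=3+4\hat d\sigma_p^2R^2,\qquad T=\frac{d+2}2\log\frac{4A}\delta,\qquad\lambda=\frac\epsilon{8T}\le\frac\epsilon8.$$

We apply Lemma 7 with $t=\epsilon/2$ to $Z=\hat f-\tilde f=\langle\mu,\hat\phi(\cdot)\rangle$, on the ball of radius $R$ about a point $c\in\mathcal M$.

A Lipschitz constant is $G=\|\mu\|\big(\hat d^{-1}\sum_j\|\rho_j\|^2\big)^{1/2}$. By independence $\mathbb EG^2=4\hat d\lambda^2\sigma_p^2$, so $\mathbb E(4RG/t)^2\le4\hat d\sigma_p^2R^2\le A$. Since $\|\hat\phi(x)\|=1$,

$$\mathbb E\big[e^{\pm Z(x)/(2\lambda)}\,\big|\,\rho_1,\dots,\rho_{\hat d}\big]=\prod_l\big(1-\hat\phi_l(x)^2/4\big)^{-1}\le\frac43.$$

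Markov's inequality gives $\Pr(|Z(x)|>\epsilon/4)\le\frac83e^{-T}\le Ae^{-T}$. This bound at $c$, together with Lemma 7, yields

$$\Pr\big(\|Z\|_{\mathcal M}>\epsilon/2\big)\le Ae^{-T}+Ae^{-2T/(d+2)}\le\delta/2.$$

The mechanism is therefore $(\epsilon,\delta)$-useful. By Theorem 9(i) it is private with $\beta=2^{4.5}CT\sqrt{\hat d}/(\epsilon n)$, which has the stated order. □

## 6. Lower Bounds on Optimal Differential Privacy

The conditions (2.1) also shorten RBHT's negative results, their Theorems 18 and 20. We keep their packing argument and their RBF databases, but have no quadratic program to solve. For the hinge loss, (2.1) implies

$$0\le y_ia_i\le C/n,\qquad\text{and}\qquad y_ia_i=C/n\ \text{ if }\ y_if(x_i)<1.\tag{6.1}$$

Here $\mathcal M$ may be $\mathbb R^d$, or any set containing the points used in the proof.

**Theorem 11.** *Every $(\epsilon,\delta)$-useful, $\beta$-differentially private mechanism for the hinge-loss SVM has $\beta\ge\log\frac{(1-\delta)(N-1)}\delta$ in each of the following cases.*

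*(i) The kernel is linear, $\epsilon<\sqrt C/(2n)$, and $N=2$.*

*(ii) The kernel is $\exp(-\|x-x'\|^2/(2\sigma^2))$ with $d\ge2$ and $0<\sigma<(2\log2)^{-1/2}$, while $n>C$, $\epsilon<C/(4n)$ and $N=\big\lfloor\frac2\sigma\sqrt{2/\log2}\big\rfloor$.*

The range of $\epsilon$ in (ii) is that of RBHT's Lemma 19. The statement of their Theorem 20 misprints it as $n/(4C)$.

*Proof.* It suffices to find $N$ pairwise neighboring databases whose SVMs $f_1,\dots,f_N$ are more than $2\epsilon$ apart. The $\epsilon$-balls about these functions are then disjoint. On the first database, privacy and usefulness give each of the other $N-1$ balls probability at least $e^{-\beta}(1-\delta)$, and these probabilities sum to at most $\delta$.

(i) Fix a unit vector $u$. Take $n-1$ copies of $(0,-1)$ and the last example $(C^{-1/2}u,\pm1)$. Then $|f(x_n)|\le1/n<1$, so $a_n=\pm C/n$ by (6.1). Hence $f(u)=\pm\sqrt C/n$, and the two values are more than $2\epsilon$ apart.

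(ii) Here $N\ge4$. Place $u_1,\dots,u_N$ evenly on a unit circle about $0$. Let database $j$ consist of $n-1$ copies of $(0,-1)$ and the example $(u_j,1)$. The databases have the same labels and Gram matrix, so $f_j=a\,k(u_j,\cdot)-b\,k(0,\cdot)$ with $a,b\ge0$ independent of $j$. Since $f_j(u_j)\le a\le C/n<1$, (6.1) forces $a=C/n$. For $i\ne j$ we have $\|u_i-u_j\|\ge2\sin(\pi/N)\ge4/N$, so $k(u_i,u_j)\le e^{-8/(N\sigma)^2}\le1/2$. Therefore

$$f_j(u_j)-f_i(u_j)=\frac Cn\big(1-k(u_i,u_j)\big)\ge\frac C{2n}>2\epsilon.\qquad\square$$

## 7. Conclusion & Open Problems

The privacy and utility of PrivateSVM rest on two properties of the SVM's coefficients: they are bounded, and they are monotone in the predictions. Neither property depends on the kernel, so a change of kernel can be handled as directly as a change of data.

The square root in Lemma 6 is the reason that order $\epsilon^{-4}$ features are used. Our argument does not decide whether this many are necessary for non-differentiable losses. It also leaves open the gap between the bounds of Sections 5 and 6.
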